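\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\title{Uniform estimation of smooth transport maps\\ between rough densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal transport map in $\R^d$ with $m+1$ bounded derivatives can be estimated in $L^2$ at the rate $n^{-(m+1)/(2m+d)}$, up to logarithms, even if the densities are only bounded above and below. We determine when the same is true in the supremum norm. For integers $m\ge1$ and $d\ge2$, the uniform rate $(\log n/n)^{(m+1)/(2m+d)}$ is attainable for all bounds on the densities if and only if $4\le d\le 2m(m+1)$. In general, the worst-case minimax exponent is the smallest of $\frac{m+1}{2m+d}$, $\frac{m+1}{2m+4}$ and $\frac{(m+1)^2}{(m+2)d}$. The upper bounds hold up to the boundary of an unknown convex support. They are achieved in $O(n^2)$ operations by a multiscale Newton method, debiased with independent copies. The lower bounds combine singular solutions of the linearized Monge--Amp\`ere equation with a microstructure too fine to be detected from the samples.
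\end{abstract}

\section{Introduction}

An optimal transport (OT) map is usually estimated in order to be evaluated at new points. An $L^2$ bound controls the error at a typical point but allows large errors on small regions, whereas a bound in the supremum norm covers all points at once. We study the cost of this stronger guarantee when the map is smooth and the distributions need not be.

The $L^2$ theory is well developed. For strongly convex potentials with $m+2$ derivatives, \citet{hr} showed that the minimax error is $n^{-(m+1)/(2m+d)}$ up to logarithms. They only require the source density to be bounded above and below, but they give no efficient algorithm. Building on \citet{vacher}, \citet{muz} obtained a polynomial-time estimator from kernel sums-of-squares. Their theorem assumes smooth densities, approaches the minimax rate only when $m$ exceeds a multiple of $d$, and loses an arbitrarily small amount in the exponent. Plug-in estimators attain the minimax rate for smooth densities \citep{plugin,bm}, and general classes of potentials are treated by \citet{divol}. For bi-Lipschitz maps and $d>4$, the entropic estimator is rate optimal \citep{kw}.

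Less is known in stronger norms. \citet{ding} deduce uniform bounds from $L^2$ bounds. \citet{clt} prove that the $L^2$ exponent is nearly attained pointwise on the flat torus, for densities with more than two derivatives. Their method is to linearize the Monge--Amp\`ere equation, which \citet{gms} also do on smooth domains in order to study potentials. Both works invert an elliptic operator whose coefficients contain the density, using estimates that require the density to be regular. With merely bounded coefficients, solutions are only H\"older continuous and their gradients can blow up. We show that this changes the minimax rate, both in low and in high dimension.

\paragraph{Contributions.} We assume no continuity of the densities.
\begin{enumerate}
\item \textbf{A tractable estimator with uniform guarantees.} We construct an estimator that costs $O(n^2)$ operations. When $4\le d\le2m(m+1)$, it attains the exact minimax rate in every $L^q$, $2\le q\le\infty$ (Theorem~\ref{thm:upper}). For $d\ge4$, this window contains the whole range $m>d+1$ of \citet{muz}.
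\item \textbf{The window is sharp.} For $d\le3$ and for $d>2m(m+1)$, rough densities make uniform estimation polynomially harder (Theorem~\ref{thm:lower}). We find the worst-case exponent in both regimes, and the same estimator attains it (Corollary~\ref{cor}).
\end{enumerate}

\section{Notations and background}\label{sec:background}

Fix integers $d\ge2$, $m\ge1$ and a number $L\ge1$, and write $\alpha=m+1$. We observe two independent samples of size $n$, from $\mu$ and from $\nu$.

\begin{assumption}[smooth map, bounded density]\label{ass}\leavevmode
\begin{enumerate}[a)]
\item $X\subset B(0,L)$ is open and convex, and contains a ball of radius $1/L$.
\item $\mu$ is a probability measure on $X$ with a measurable density $1/L\le\rho\le L$.
\item $\nu=(\nabla f_*)_\#\mu$, where $|D^jf_*|\le L$ for $j\le m+2$ and $\nabla^2f_*\succeq I/L$ on $X$.
\end{enumerate}
\end{assumption}

By Brenier's theorem, $\nabla f_*$ is the OT map from $\mu$ to $\nu$. Its inverse $\nabla g_*$ is the OT map from $\nu$ to $\mu$. The minimax uniform risk is
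\[
R_n(L)=\inf_{\hat T}\ \sup_{(X,\mu,f_*)}\E\|\hat T-\nabla f_*\|_{L^\infty(X)},
\]
where the supremum is over Assumption~\ref{ass}. Constants $c,C$ depend only on $(d,m,L)$ and on orders of differentiation, and $n$ is always large. We extend $f_*$ to $\R^d$ with $W^{m+2,\infty}$ norm at most $C$. We write $\|\cdot\|_p$ for the norm of $L^p(X)$, and $X^r$ for the open $r$-neighborhood of $X$. By convexity, $X\cap B(x,R)$ contains a ball of radius $R/(2L^2)$ whenever $x\in X$ and $R\le2L$.

The result that we improve is the following.

\begin{theorem}[\citet{muz}]\label{thm:source}
Suppose that both supports are bounded and convex, that both densities are bounded away from zero with Lipschitz derivatives up to order $m>d+1$, and that $f_*,g_*\in H^{m+2}$. For $\delta,\varepsilon\in(0,1)$ and large $n$, with probability at least $1-\delta$ the squared $L^2$ errors of the two kernel sum-of-squares maps are at most a constant times
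\[
\Big(\frac{\log^2(2/\delta)}{n}\Big)^{\frac{m+1}{m+d/2+\varepsilon}}+\Big(\frac{\log(n/\delta)}{n}\Big)^{\frac{m-d}{2d}}.
\]
\end{theorem}

\paragraph{Local polynomial spaces.} We use a partition of unity space \citep{mb}. For small $r$ and $z\in r\mathbb Z^d$, let $Q_z=z+[-r/4,r/4]^d$. A set of nodes in $r\mathbb Z^d$ is \emph{regular} if $Q_z\subset X$ for every node, and if every $z\in r\mathbb Z^d$ with $z+[-r/2,r/2]^d\subset X$ is a node. Each point of $X^r$ is then within $M_0r$ of a node, where $M_0=4L^2\sqrt d+1$. Fix a smooth $0\le\phi^0\le1$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. With sums taken over nodes, set
\[
\phi_z=\phi^0\Big(\frac{\cdot-z}{r}\Big),\qquad\tilde\phi_z=\phi^0\Big(\frac{\cdot-z}{4M_0r}\Big),\qquad
\chi_z=\phi_z+\Big(1-\sum_{z'}\phi_{z'}\Big)\frac{\tilde\phi_z}{\sum_{z'}\tilde\phi_{z'}}.
\]
The $\chi_z$ form a partition of unity on $X^r$, with $\chi_z=1$ on $Q_z$ and $|D^j\chi_z|\le Cr^{-j}$. If $x$ is in the support of $\chi_z$, then $Q_z\subset B(x,Mr)$, where $M=3M_0\sqrt d$. Let $V_r$ be the space of sums $\sum_z\chi_zp_z$ with polynomials $p_z$ of degree at most $m+1$.

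For $\tau\le r$, cut $Q_z$ into $N^d$ equal cubes, where $N=\max(m+2,\lceil r/\tau\rceil)$. Let $P_zv$ be the least-squares polynomial fit of degree at most $m+1$ to $v$ at their centers. Define
\[
\Pi_r^\tau v=\sum_z\chi_zP_zv,\qquad\Pi_r=\Pi_r^r,\qquad[g]_r(x)=r^{-d}\int_{X\cap B(x,2Mr)}|g|.
\]
To each node $z$ we attach linear forms in $v$. These are $r^{-1}$ times the non-constant coefficients of $P_zv$ in the variable $(x-z)/r$, and $r^{-1}(P_zv(z)-P_{z'}v(z'))$ for the nodes $z'$ with $|z-z'|\le2Mr$. Together they form a set $\cL_r^\tau$ with at most $Cr^{-d}$ elements.

\begin{lemma}\label{lem:local}
For regular node sets, $\Pi=\Pi_r^\tau$ is a projection onto $V_r$, and the following hold for $x\in X^r$.
\begin{enumerate}[(i)]
\item If $v\in V_r$ and $|x-x'|\le Mr$, then $r^j|D^jv(x)|\le C[v]_r(x')$ for $j\ge0$, and $r^{j-1}|D^jv(x)|\le C[\nabla v]_r(x')$ for $j\ge1$.
\item For $j\ge1$, $r^{j-1}|D^j\Pi v(x)|$ is at most $Cr^{-1}\osc_{X\cap B(x,Mr)}v$. It is also at most $C\max|\ell(v)|$, over the forms attached to nodes in $B(x,Mr)$.
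\item If $|D^{m+2}v|\le C$ on $X^r$, then $|D^j(\Pi v-v)|\le Cr^{m+2-j}$ for $j\le m+2$, and $|D^j\Pi v|\le Cr^{m+2-j}$ for $j>m+2$.
\item If $\ell\in\cL_r^\tau$ is attached to $z$, then $|\ell(v)|\le C\|\nabla v\|_\infty$. If moreover $v\in V_\tau$, then $|\ell(v)|\le Cr^{-d}\int_{X\cap B(z,Cr)}|\nabla v|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. We call a smooth $f$ \emph{$h$-accurate} if, on $X^h$, we have $|D^j(f-f_*)|\le Ch^{m+2-j}$ for $1\le j\le m+2$ and $|D^jf|\le Ch^{m+2-j}$ for $j>m+2$. For small $h$, the eigenvalues of $\nabla^2f$ then lie in $[1/(2L),2L]$. Hence, for $x\in X$, the inverse $S=(\nabla f|_{X^h})^{-1}$ is defined on $B(\nabla f(x),h/(4L))$, where it satisfies
\begin{equation}\label{eq:S}
|S(y)-x|\le2L|y-\nabla f(x)|,\qquad|D^jS|\le Ch^{1-j}\quad(j\ge1).
\end{equation}

\paragraph{One round of refinement.} Let $\theta\in[3/5,1)$ be the exponent given by Lemma~\ref{lem:stab} below, and set
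\[
\gamma=(1-\theta)/2,\qquad\varepsilon=\gamma/\alpha,\qquad K=\lceil2(m+2)/\varepsilon\rceil.
\]
We split the data into a constant number of batches of size at least $cn$. A round at bandwidth $h$ takes as input an $h^{4/5}$-accurate function $f$, and estimates $u=f_*-f$. With $S=(\nabla f)^{-1}$, define
\begin{align*}
\cE_0(\psi)&=\int\psi\,d\mu-\int\psi\circ S\,d\nu,\\
\cE_j(w_1,\dots,w_j;\psi)&=\frac1{j!}\int D^j(\psi\circ S)(\nabla f(x))\,[\nabla w_1(x),\dots,\nabla w_j(x)]\,d\mu(x).
\end{align*}
We write $\cE_j(w;\psi)$ when all $j$ arguments equal $w$. The Taylor expansion of the constraint $\nu=(\nabla f+\nabla u)_\#\mu$ reads $\sum_{j\le K}\cE_j(u;\psi)\approx0$. Its linear part is $\cE_1(w;\psi)=\int\nabla\psi^\top(\nabla^2f)^{-1}\nabla w\,d\mu$.

Let $\tau_0>\dots>\tau_K$ be the geometric sequence from $\tau_0=h^{4/5}$ to $\tau_K=\tau:=h^{1+\theta/\alpha}$. Let $\bar a_i$ be the empirical version of $\cE_1$ on $V_{\tau_i}$, computed once from its own batch. Set $\hat v_0=0$. To produce one copy of $\hat v_i$, produce $K$ copies of $\hat v_{i-1}$ from disjoint batches, and call $w_1,\dots,w_K$ their images under $\Pi_{\tau_i}$. Then form empirical versions $\hat\cE_j$ from a fresh batch, and solve for $\hat v_i\in V_{\tau_i}$, modulo constants, the linear system
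\begin{equation}\label{eq:rec}
\bar a_i(\hat v_i,\psi)=\bar a_i(w_1,\psi)-\sum_{j=0}^K\hat\cE_j(w_1,\dots,w_j;\psi)\qquad\forall\psi\in V_{\tau_i}.
\end{equation}
The output of the round is $f^+=\Pi_h^\tau(f+\hat v_K)$. Evaluating a Taylor expansion on independent samples is a known way to remove bias in functional estimation \citep{robins,kl}.

\paragraph{The estimator.} Given a final bandwidth $h_n$, let $h^{(j)}=h_n^{(4/5)^{J-j}}$ for $0\le j\le J$. Here $J$ is a constant with $(m+2)(4/5)^J\le c_0:=1/(3(d+2)^2)$. One batch selects the nodes at all scales $r$: we keep $z$ if each of the $2^d$ boxes $z+r\prod_i\pm[1/4,1/2]$ contains a source point. We then solve the optimal assignment problem between $\lceil n^{1/3}\rceil$ points of each sample. With $\tilde g_j$ the dual variables of the target points $y_j$, we set $\tilde f(x)=\max_j(x\cdot y_j-\tilde g_j)$. Starting from $\Pi_{h^{(0)}}\tilde f$, we run rounds at bandwidths $h^{(1)},\dots,h^{(J)}$ on fresh data, and call the result $\hat f_n$. If some step is undefined, we return $0$.

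\section{Uniform minimax rates}\label{sec:rates}

The operator behind $\cE_1$ admits no uniform gradient estimate when $\rho$ is rough. We use instead a weighted $L^2$ estimate, with the weights
\[
\omega_{z,r}(x)=(r+|x-z|)^{d/2-\theta},\qquad z\in X,\quad0<r\le1.
\]

\begin{lemma}\label{lem:stab}
There exist $\theta=\theta(d,L)\in[3/5,1)$ and $\epsilon_0>0$ with the following property. Let $A$ be a measurable symmetric matrix field with eigenvalues in $[1/(2L),2L]$, and let $a(v,w)=\int\nabla v^\top A\nabla w\,d\mu$. Let $V_\tau$ have regular nodes, and let $\bar a$ be a symmetric bilinear form on $V_\tau$ such that
\begin{equation}\label{eq:close}
|(\bar a-a)(v,w)|\le\epsilon\int_{\R^d}[\nabla v]_\tau[\nabla w]_\tau
\end{equation}
with $\epsilon\le\epsilon_0$. Then for every weight $\omega=\omega_{z,r}$ and every $v\in V_\tau$,
\[
\|\omega^{\pm1}\nabla v\|_2\le C\sup\{\bar a(v,w):w\in V_\tau,\ \|\omega^{\mp1}\nabla w\|_2\le1\}.
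\]
\end{lemma}

This is a form of the De Giorgi--Nash theorem for Galerkin solutions. For piecewise affine elements on non-obtuse meshes, see \citet{dss}. We prove the version we need in Appendix~\ref{app}. The rates involve the quantity
\[
\Delta_n=n^{-\min(1/2,\,(m+1)/d)}.
\]

\begin{theorem}\label{thm:upper}
There exist $\gamma=\gamma(d,L)>0$ and $c,C,n_0$, depending on $(d,m,L)$, such that the following holds under Assumption~\ref{ass}. Let $n\ge n_0$, $q\in[2,\infty]$ and $\exp(-n^c)\le\delta<1$, and set
\[
p=\min(q,\log n)+\log(2/\delta),\qquad h_n=\max\Big\{(p/n)^{\frac1{2m+d}},\ \Delta_n^{\frac1{m+2-\gamma}}\Big\}.
\]
Then, with probability at least $1-\delta$,
\[
\|\nabla\hat f_n-\nabla f_*\|_{L^q(\mu)}+\|(\nabla\hat f_n)^{-1}-\nabla g_*\|_{L^q(\nu)}\le Ch_n^{m+1}.
\]
If $4\le d\le2m(m+1)$, the right-hand side equals $C(p/n)^{\frac{m+1}{2m+d}}$.
\end{theorem}

\begin{proof}
The last sentence holds because $4\le d\le2m(m+1)$ is equivalent to $\min(\frac12,\frac{m+1}d)\ge\frac{m+2}{2m+d}$. For the bound, we proceed in three steps.
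\begin{enumerate}
\item The means of the $\hat v_i$ follow a deterministic iteration, which we show to track $u$.
\item We bound the fluctuations of $\hat v_i$ by duality.
\item We deduce the accuracy of one round, and chain the rounds.
\end{enumerate}

\paragraph{Preliminaries.} Put $\bar p=\log(2n/\delta)$ and $\bar d=\max(d,2+2\theta)$, so that $3<\bar d\le\max(d,2\alpha)$. All the bandwidths $h=h^{(j)}$ are bounded by a fixed negative power of $n$. Hence $\bar p\le\min(h^{-\varepsilon},n^{1/6})$ if $c$ is small. In a round at bandwidth $h\ge h_n$, we have $\tau^\alpha=h^{m+2-2\gamma}\ge\Delta_nh^{-\gamma}$, so $\tau\ge n^{-1/\bar d}h^{-\varepsilon}$. We also have $\tau\ge h^{3/2}$, $\tau_0^\alpha\le h^{8/5}$, $\varepsilon\le1/10$, $m-\theta\ge2\gamma$ and $\tau_{i-1}/\tau_i\le h^{-1/K}$. It follows that
\begin{equation}\label{eq:scales}
\begin{gathered}
\sqrt{\bar p/(n\tau^{\bar d})}\le h^\varepsilon,\qquad\tau_0^\alpha\le h^\varepsilon\tau,\qquad\tau_i^{\alpha-\theta}\le h^\varepsilon\tau_i,\\
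h^\varepsilon(\tau_{i-1}/\tau_i)^{\alpha+1}\le1,\qquad h^{\varepsilon K}\le\tau^m.
\end{gathered}
\end{equation}
The next statement is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:events}
Each of the following holds with probability at least $1-Ce^{-\bar p}$.
\begin{enumerate}[(a)]
\item All the node sets are regular.
\item $\osc_X(\tilde f-f_*)\le Cn^{-c_0}$.
\item Given regular nodes and an $h^{4/5}$-accurate input, each $\bar a_i$ satisfies \eqref{eq:close} on $V_{\tau_i}$, with $a=\cE_1$ and $\epsilon=Ch^\varepsilon$.
\end{enumerate}
\end{proposition}

Consider one round. We condition on its input, on the nodes and on the $\bar a_i$, and assume that (a) and (c) hold and that the input is $h^{4/5}$-accurate. By Lemma~\ref{lem:stab}, the system \eqref{eq:rec} has a unique solution modulo constants.

We record some properties of the weights. As $0\le d-2\theta<d$, the functions $\omega^{\pm2}$ are Muckenhoupt $A_2$ weights, uniformly in $(z,r)$. The maximal operator is therefore bounded on $L^2(\omega^{\pm2})$ \citep{muck}, and so are the averages $[\,\cdot\,]_s$, uniformly in $s$. This and direct integration give
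\begin{equation}\label{eq:weights}
\int[F]_s[G]_s\le C\|\omega^{-1}F\|_2\|\omega G\|_2,\qquad\|\omega^{-1}\|_2\le C,\qquad r^{-\theta}\|\omega_{z,r}^{-1}\|_d\le Cr^{1-\bar d/2}.
\end{equation}
By Lemma~\ref{lem:local}, $|\nabla\Pi_{\tau_i}v|\le C[\nabla v]_{\tau_{i-1}}$ for $v\in V_{\tau_{i-1}}$. Thus $\Pi_{\tau_i}$ is bounded on $V_{\tau_{i-1}}$ for the seminorms $\|\omega^{-1}\nabla v\|_2$. The same lemma and the Cauchy--Schwarz inequality show that, for $v\in V_s$, $x\in X$ and $\ell\in\cL_r^s$ attached to $z$,
\begin{equation}\label{eq:point}
|\nabla v(x)|\le Cs^{-\theta}\|\omega_{x,s}^{-1}\nabla v\|_2,\qquad|\ell(v)|\le Cr^{-\theta}\|\omega_{z,r}^{-1}\nabla v\|_2.
\end{equation}
Finally, let $\psi\in V_{\tau_i}$, $x\in X$ and $|y-\nabla f(x)|<\tau_i/(4L)$. The chain rule, \eqref{eq:S} and Lemma~\ref{lem:local}(i) yield
\begin{equation}\label{eq:chain}
\tau_i^j|D^j(\psi\circ S)(y)|\le
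\begin{cases}
C[\psi]_{\tau_i}(x)&\text{for }j\ge0,\\
C\tau_i[\nabla\psi]_{\tau_i}(x)&\text{for }j\ge1.
\end{cases}
\end{equation}
This applies on the segment from $\nabla f(x)$ to $\nabla f_*(x)$, since $\|\nabla u\|_\infty\le C\tau_0^\alpha\le Ch^\varepsilon\tau$.

\paragraph{Bounding the bias.} Let $v_i=\E\hat v_i$ and, at level $i$, let $w=\Pi_{\tau_i}v_{i-1}$. By independence and multilinearity,
\begin{equation}\label{eq:mean}
\bar a_i(v_i,\psi)=\bar a_i(w,\psi)-\sum_{j=0}^K\cE_j(w;\psi).
\end{equation}
We prove by induction that $e_i=v_i-\Pi_{\tau_i}u$ satisfies
\begin{equation}\label{eq:bias}
\|\omega^{-1}\nabla e_i\|_2\le C\tau_i^\alpha\quad\text{for every weight }\omega.
\end{equation}
For $i=0$, this follows from $\|\nabla u\|_\infty\le C\tau_0^\alpha$. Let $i\ge1$ and $u_i=\Pi_{\tau_i}u$. We have $\|\nabla(u_i-u)\|_\infty\le C\tau_i^\alpha$ by Lemma~\ref{lem:local}(iii), and $w-u_i=\Pi_{\tau_i}e_{i-1}+\Pi_{\tau_i}(u_{i-1}-u)$. The induction hypothesis, \eqref{eq:point} and \eqref{eq:scales} then give
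\begin{equation}\label{eq:w}
\begin{gathered}
\|\omega^{-1}\nabla(w-u_i)\|_2\le C\tau_{i-1}^\alpha,\\
\|\nabla w\|_\infty+\|\nabla u_i\|_\infty\le C(\tau_0^\alpha+\tau_{i-1}^{\alpha-\theta})\le Ch^\varepsilon\tau_{i-1}\le C\tau_i.
\end{gathered}
\end{equation}
Rearranging \eqref{eq:mean},
\[
\bar a_i(e_i,\psi)=(\bar a_i-\cE_1)(w-u_i,\psi)-\sum_{j=2}^K\big(\cE_j(w;\psi)-\cE_j(u_i;\psi)\big)-\sum_{j=0}^K\cE_j(u_i;\psi).
\]
Suppose that $\|\omega\nabla\psi\|_2\le1$, so that $\|\nabla\psi\|_1\le C$. By (c), \eqref{eq:weights}, \eqref{eq:chain} and \eqref{eq:w}, the first two terms are at most $Ch^\varepsilon(\tau_{i-1}/\tau_i)\tau_{i-1}^\alpha\le C\tau_i^\alpha$ in absolute value. In the last sum, replacing $u_i$ by $u$ costs $C\tau_i^\alpha$. Since $\nu=(\nabla f+\nabla u)_\#\mu$, the resulting sum is the integral of a Taylor remainder of order $K+1$ of $\psi\circ S$. By \eqref{eq:chain}, it is at most $C\tau_ih^{\varepsilon K}\le C\tau_i^\alpha$. Lemma~\ref{lem:stab} now gives \eqref{eq:bias}.

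\paragraph{Bounding the fluctuations.} Let $\xi_i=\hat v_i-v_i$. We prove by induction that, for every weight $\omega$, every $2\le t\le\bar p$ and every deterministic linear form $\ell$ on $V_{\tau_i}$ with $|\ell(v)|\le\|\omega^{-1}\nabla v\|_2$,
\begin{equation}\label{eq:noise}
\|\ell(\xi_i)\|_{L^t(\mathbb P)}\le C\|\omega^{-1}\|_d\sqrt{t/n}.
\end{equation}
This is trivial for $i=0$. Assume it at level $i-1$, and apply it with $t=\bar p$ to the at most $Cn$ forms of $\cL_{\tau_{i-1}}^{\tau_{i-1}}$. As $\bar p\ge\log n$, taking their maximum costs a constant factor. Using Lemma~\ref{lem:local}(ii), \eqref{eq:point} and \eqref{eq:weights}, we get
\[
\big\|\,\|\nabla\xi_{i-1}\|_\infty\big\|_{L^{\bar p}(\mathbb P)}\le C\tau_{i-1}^{1-\bar d/2}\sqrt{\bar p/n}\le Ch^\varepsilon\tau_{i-1}\le C\tau_i.
\]
Hence the independent variables $\Lambda_l=1+\|\nabla w_l\|_\infty/\tau_i$ are bounded in $L^{\bar p}(\mathbb P)$, and so is their product.

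Let $\psi\in V_{\tau_i}$ solve $\bar a_i(\cdot,\psi)=\ell$, with $\int_X\psi=0$. Lemma~\ref{lem:stab} gives $\|\omega\nabla\psi\|_2\le C$. By the Sobolev--Poincar\'e and H\"older inequalities,
\[
\|\psi\|_2\le C\|\nabla\psi\|_{2d/(d+2)}\le C\|\omega^{-1}\|_d.
\]
Subtracting \eqref{eq:mean} from \eqref{eq:rec} and telescoping, we obtain
\begin{align*}
\ell(\xi_i)={}&-\sum_{j=0}^K(\hat\cE_j-\cE_j)(w_1,\dots,w_j;\psi)+(\bar a_i-\cE_1)(w_1-w,\psi)\\
&-\sum_{j=2}^K\sum_{l=1}^j\cE_j(w_1,\dots,w_{l-1},w_l-w,w,\dots,w;\psi).
\end{align*}
Given the $w_l$, the first sum consists of centered empirical means. Write the target points as $\nabla f_*(x)$ with $x\sim\mu$. By \eqref{eq:chain}, all the integrands are bounded by $C\Lambda_1\cdots\Lambda_K[\psi]_{\tau_i}(x)$. The function $[\psi]_{\tau_i}$ has $L^2(\mu)$ norm at most $C\|\psi\|_2$ and supremum at most $C\tau_i^{-d/2}\|\psi\|_2$. Since $t\le n\tau_i^d$, Bernstein's inequality bounds the conditional $L^t$ norm of the sum by $C\Lambda_1\cdots\Lambda_K\|\psi\|_2\sqrt{t/n}$.

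Given $w_1,\dots,w_{l-1}$, each remaining term is a deterministic linear form $\ell'$ evaluated at the $l$-th copy of $\xi_{i-1}$. By (c), \eqref{eq:weights}, \eqref{eq:chain} and \eqref{eq:w}, it satisfies $|\ell'(v)|\le C\Lambda_1\cdots\Lambda_{l-1}\|\omega^{-1}\nabla v\|_2$ on $V_{\tau_{i-1}}$. We apply the induction hypothesis conditionally, and then integrate the $\Lambda_l$. This proves \eqref{eq:noise}.

\paragraph{Combining the bounds.} Write $\hat v_K-u=\xi_K+e_K+(\Pi_\tau u-u)$. For $\ell\in\cL_h^\tau$ and $2\le t\le\bar p$, the bounds \eqref{eq:weights}, \eqref{eq:point}, \eqref{eq:bias} and \eqref{eq:noise} give
\[
\|\ell(\hat v_K-u)\|_{L^t(\mathbb P)}\le Ch^{1-\bar d/2}\sqrt{t/n}+Ch^{-\theta}\tau^\alpha\le Ch^\alpha\Big(1+\sqrt{t/(nh^{2m+d})}\Big).
\]
Here we used $h^{-\theta}\tau^\alpha=h^\alpha$ and, when $\bar d>d$, the inequality $h^{-\theta}\sqrt{t/n}\le h^{-\theta-\varepsilon}\Delta_n\le h^\alpha$. By Markov's inequality, with probability at least $1-e^{-t}$,
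\begin{equation}\label{eq:markov}
\Big(h^d\sum_{\ell\in\cL_h^\tau}|\ell(\hat v_K-u)|^t\Big)^{1/t}\le Ch^\alpha\Big(1+\sqrt{t/(nh^{2m+d})}\Big).
\end{equation}
For $t=\bar p$, the left-hand side controls the maximum over $\ell$, because $h^{-d}\le n$. Now
\[
f^+-f_*=(\Pi_h^\tau f_*-f_*)+\Pi_h^\tau(\hat v_K-u).
\]
By Lemma~\ref{lem:local}(ii) and (iii), \eqref{eq:markov} thus bounds $\|\nabla f^+-\nabla f_*\|_{L^t(\mu)}$. Taken with $t=\bar p$, it also shows that $f^+$ is $h$-accurate if $nh^{2m+d}\ge\bar p$.

The starting function is $h^{(0)}$-accurate by (b) and Lemma~\ref{lem:local}, since $(h^{(0)})^{m+2}\ge n^{-c_0}$. As $\bar p\le p\log n$, the condition $nh^{2m+d}\ge\bar p$ holds in all rounds before the last, so every input is accurate. In the last round we use \eqref{eq:markov} with $t=p$. This gives the bound on $\nabla\hat f_n$, since either $q\le p$ or $p=\bar p$.

Using \eqref{eq:markov} also with $t=\bar p$, we see that $\hat f_n$ is $h_n$-accurate up to a factor $\sqrt{\log n}$. This is enough for the first inequality of \eqref{eq:S} at $y=\nabla f_*(x)$, which transfers the bound to the inverse map. The total probability of failure is at most $e^{-p}+Ce^{-\bar p}\le\delta$.
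\end{proof}

We now show that neither term in the definition of $h_n$ can be removed.

\begin{theorem}\label{thm:lower}
For $L\ge L_0(d,m)$, we have $R_n(L)\ge c(\log n/n)^{\frac{m+1}{2m+d}}$. Moreover, for every $\varepsilon'>0$ there exists $L$ such that, for all large $n$,
\[
R_n(L)\ge\Delta_n^{\frac{m+1}{m+2}+\varepsilon'}.
\]
\end{theorem}

\begin{proof}
The first bound uses the bumps of \citet{hr}. Let $\mu$ be uniform on the unit cube, let $h=(\log n/n)^{1/(2m+d)}$, and let $f_j=|x|^2/2+c_1h^{m+2}\phi^0((x-x_j)/h)$, for $ch^{-d}$ disjoint bumps inside the cube. The maps $\nabla f_j$ are $cc_1h^{m+1}$ apart in $L^\infty$. The $j$-th target density differs from $1$ by at most $Cc_1h^m$, on a set of volume at most $h^d$. The Kullback divergence of its sample from a uniform sample is thus at most $Cc_1^2\log n$. For small $c_1$, Fano's method \citep[Theorem 2.5]{tsy} concludes.

For the second bound, fix $\beta\in(0,1/4)$, on which constants may now depend. Set
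\[
\tau\in\{n^{-1/(2\alpha)},\ n^{-(1+\beta)/d}\},\qquad h=\tau^{\alpha/(\alpha+1)},\qquad\epsilon=\tau^{\alpha+3\beta}.
\]
For both values of $\tau$ and some $L=L(\beta,d,m)$, we show that
\begin{equation}\label{eq:goal}
R_n(L)\ge c\,\epsilon\tau^\beta/h=c\,\tau^{\alpha^2/(\alpha+1)+4\beta}.
\end{equation}
The theorem follows by taking $\beta$ small. We work on $X=(-8,8)^d$ with Neumann conditions, or equivalently on a torus by even reflection across the faces. We write $B_R=B(0,R)$. For $\rho$ bounded above and below, the mean-zero solution of $\dv(\rho\nabla v)=\dv F$ satisfies
\begin{equation}\label{eq:moser}
\|v\|_\infty\le C\|F\|_\infty,
\end{equation}
by the energy estimate and \citet[Theorem 8.17]{gt}.

\paragraph{A density that amplifies perturbations.} We start from a homogeneous solution of the kind used by \citet{ps}. Let $1\le\rho_S\le\kappa$ be a smooth even function on the unit sphere, equal to $1$ where $|x_1|\le1/4$ and to $\kappa$ where $|x_1|\ge1/2$. Let $\lambda$ be the first nonzero eigenvalue of $-\rho_S^{-1}\dv(\rho_S\nabla\cdot)$ on the sphere, with eigenfunction $\Phi$. Testing with $4x_1$ clipped to $[-1,1]$ gives $\lambda\le C_d/\kappa$. Fix $\kappa$ so large that the positive root $s$ of $s(s+d-2)=\lambda$ is at most $\beta/3$. Extend $\rho_S$ as a $0$-homogeneous function. Then $U=|x|^s\Phi(x/|x|)$ is a weak solution of $\dv(\rho_S\nabla U)=0$ on $\R^d$.

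Let $\tilde\rho$ be smooth and positive on $\R^d$, and equal to $\rho_S$ outside $B_1$. Since $(\rho_S-\tilde\rho)\nabla U\in L^2(\R^d)$, the Lax--Milgram theorem gives $\tilde U$ with $\dv(\tilde\rho\nabla\tilde U)=0$ and $\nabla(\tilde U-U)\in L^2(\R^d)$. It is not constant, because $\nabla U\notin L^2(\R^d)$. Choose $\varphi\in C_c^\infty(\R^d)$ with $\int\varphi=0$ and $\int\varphi\tilde U=1$, and let $\ell(v)=\int v(hx)\varphi(x)\,dx$. Then
\begin{equation}\label{eq:ell}
|\ell(v)|\le C\min(\|v\|_\infty,\ h\|\nabla v\|_\infty).
\end{equation}

Let $\rho_0$ be the probability density on $X$ proportional to $\chi\tilde\rho(\cdot/h)+1-\chi$, where $\chi$ is a cutoff supported in $B_7$ and equal to $1$ on $B_6$. Let $\psi$ solve $\int\rho_0\nabla\psi\cdot\nabla v=\ell(v)$ for all $v$, with mean zero on $\cA=\{2<|x|<3\}$. By \eqref{eq:moser}, \eqref{eq:ell} and duality, $\|\nabla\psi\|_1\le C$. By interior regularity, $\psi$ and each of its derivatives are then bounded on $\{1/2\le|x|\le5\}$, uniformly in $n$.

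Let $U_h=h^s\tilde U(\cdot/h)$, shifted to have mean zero on $\cA$. It solves $\dv(\rho_0\nabla U_h)=0$ in $B_6$ and is bounded in $H^1(\cA)$. For a cutoff $\zeta$ supported in $B_3$ and equal to $1$ on $B_2$,
\[
h^s=\ell(\zeta U_h)=\int_\cA\rho_0\,(U_h\nabla\psi-\psi\nabla U_h)\cdot\nabla\zeta\le C\|\nabla\psi\|_{L^2(\cA)}.
\]
Since $h\ge\tau$, we obtain
\begin{equation}\label{eq:amp}
\int_\cA|\nabla\psi|^2\ge c\,\tau^{2\beta/3}.
\end{equation}

\paragraph{From the linear equation to transport maps.} Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $\int b=0$. For each cell $\mathcal Q_j=x_j+[0,\tau)^d$ of the grid $\tau\mathbb Z^d$ that meets $\cA$, let $b_j=b((\cdot-x_j)/\tau)$. For a small constant $\eta$ and $t_j\in[0,1]$, put $\rho_t=\rho_0+\eta\sum_jt_jb_j$.

\begin{proposition}\label{prop:ma}
Let $F$ be a vector field supported in $B_5$, with derivatives of every order bounded uniformly in $n$. Let $v_t$ be the mean-zero solution of $\dv(\rho_t\nabla v_t)=\dv F$. If $\eta$ is small enough, there exist functions $u_t$ such that, uniformly in $t$,
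\[
\|u_t\|_{W^{m+2,\infty}}\to0,\qquad\|u_t-\epsilon v_t\|_\infty\le C\epsilon\tau^\beta,
\]
and $(\mathrm{id}+\nabla u_t)_\#\rho_t$ is within $n^{-2}$ of $\sigma_t=\rho_t-\epsilon\dv F$ in total variation.
\end{proposition}

The proof is in Appendix~\ref{app}. The pairs $(\rho_t,|x|^2/2+u_t)$ satisfy Assumption~\ref{ass} for a fixed $L$. Up to an error $1/n$ in total variation, we may suppose that the target sample is drawn from $\sigma_t$. By \eqref{eq:ell}, if the values $\ell(v_t)$ of two models differ by $c\tau^{2\beta/3}$, then their maps differ by at least $c\epsilon\tau^\beta/h$ in $L^\infty$. To prove \eqref{eq:goal}, it is thus enough to find two priors that are separated in this sense with probability tending to one, and under which the laws of the data are at total variation distance $o(1)$. Let $\zeta_1\ge0$ be a cutoff supported in $\{1/2<|x|<5\}$ and equal to $1$ on $\cA'=\{1<|x|<4\}$.

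\paragraph{a) A perturbation below the parametric noise level.} Let $\tau=n^{-1/(2\alpha)}$ and $t=0$. We compare $F=0$ with $F=\zeta_1\nabla\psi$. The values of $\ell(v_0)$ are $0$ and $\int\zeta_1|\nabla\psi|^2$, which are separated by \eqref{eq:amp}. The $\chi^2$ divergence between the two targets is $O(\epsilon^2)=o(1/n)$. This proves \eqref{eq:goal}.

\paragraph{b) A hidden microstructure.} Let $\tau=n^{-(1+\beta)/d}$, $G=\nabla(\zeta_1\psi)$ and $F=\rho_0G$. We match moments, as in \citet{lns}. Fix an even integer $k>(1+\beta)/\beta$. Let $\pi_0,\pi_1$ be the normalized positive and negative parts of $\sum_{i=0}^k(-1)^i\binom ki\delta_{i/k}$. Their moments agree up to order $k-1$ and differ at order $k$. Under the two priors, the $t_j$ are i.i.d.\ with law $\pi_0$ or $\pi_1$.

The masses of the cells under $\rho_t$ and $\sigma_t$ do not depend on $t$. Given which observations fall in which cell, the likelihood is a product of polynomials in the $t_j$, and its degree in $t_j$ is at most the number of observations in $\mathcal Q_j$. The two mixtures therefore coincide on the event that each cell holds fewer than $k$ observations. The complement has probability at most $C\tau^{-d}(n\tau^d)^k\to0$.

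It remains to separate the values of $\ell(v_t)$. We work in $L^2(\rho_0;\R^d)$, where $P$ denotes the orthogonal projection onto gradients. Define the self-adjoint operators $H_j=P(b_j/\rho_0)P$ and $H_t=\sum_jt_jH_j$, so that $\nabla v_t=(I+\eta H_t)^{-1}G$. We test the equation of $v_t$ with $\psi$. As $\ell(\zeta_1\psi)=0$ and $\nabla\psi=G$ on the cells, this gives
\[
\ell(v_t)=-\eta\langle G,H_t\nabla v_t\rangle=\sum_{l\ge1}(-\eta)^l\langle G,H_t^lG\rangle.
\]
Let $\mathcal I=\int_{\bigcup\mathcal Q_j}|G|^2$, which is at least $c\tau^{2\beta/3}$ by \eqref{eq:amp}. The $l$-th term is a polynomial of degree $l$ in $t$, bounded by $(C\eta)^l\mathcal I$. Among the monomials of degree at most $k$, only the $t_j^k$ have different means under the two priors. Hence
\begin{equation}\label{eq:gap}
|\E_1\ell(v_t)-\E_0\ell(v_t)|\ge c\eta^k\sum_j\langle G,H_j^kG\rangle-C\eta^{k+1}\mathcal I,
\end{equation}
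and each summand is nonnegative because $k$ is even.

Consider a cell where $g_j=G(x_j)$ satisfies $|g_j|\ge C\tau$, with $C$ large. Testing against the gradient of $-\tau^2g_j\cdot\nabla b_j$, and using $\int(g\cdot\nabla b)^2\ge c|g|^2$ for all $g\in\R^d$, we find $\|H_jG\|^2\ge c\tau^d|g_j|^2$. Cutting off $\psi-\psi(x_j)$ at scale $\tau$ produces a gradient field $G_j$ that equals $G$ on $\mathcal Q_j$, with $\|G_j\|^2\le C\tau^d|g_j|^2$. As $H_jG_j=H_jG$, Jensen's inequality for the spectral measure gives
\[
\langle G,H_j^kG\rangle=\langle G_j,H_j^kG_j\rangle\ge\frac{\|H_jG\|^k}{\|G_j\|^{k-2}}\ge c\tau^d|g_j|^2.
\]
The sum in \eqref{eq:gap} is thus at least $c\mathcal I-C\tau^2\ge c\mathcal I/2$. These constants do not depend on $\eta$. For a small fixed $\eta$, the two means therefore differ by at least $c\tau^{2\beta/3}$.

Finally, $\partial_{t_j}\ell(v_t)=-\eta\int b_j|\nabla v_t|^2$. By \eqref{eq:linear} in the appendix, $|\nabla v_t|\le C\tau^{-\beta}$ on the cells, so this derivative is $O(\tau^{d-2\beta})$. By the Efron--Stein inequality, the variance of $\ell(v_t)$ under either prior is $O(\tau^{d-4\beta})=o(\tau^{4\beta/3})$. Chebyshev's inequality gives the required separation.
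\end{proof}

Take $q=\infty$ and $\delta=1/n$ in Theorem~\ref{thm:upper}, and project the values of the estimated map onto the closed ball of radius $L$. This bounds the expected error, and together with Theorem~\ref{thm:lower} it yields the following.

\begin{corollary}\label{cor}
We have $R_n(L)\asymp(\log n/n)^{\frac{m+1}{2m+d}}$ for every $L\ge L_0$ if and only if $4\le d\le2m(m+1)$. For all $d\ge2$ and $m\ge1$, the lower and upper limits in $n$ of $-\log R_n(L)/\log n$ both converge, as $L\to\infty$, to
\[
\min\Big\{\frac{m+1}{2m+d},\ \frac{m+1}{2m+4},\ \frac{(m+1)^2}{(m+2)\,d}\Big\}.
\]
\end{corollary}

\paragraph{Discussion and remarks.}

\begin{remark}
For $d\ge4$, Theorem~\ref{thm:upper} strengthens Theorem~\ref{thm:source} in several ways. It extends the loss to $L^\infty$, removes $\varepsilon$ and the second term, and replaces $\log^2(2/\delta)$ by $\log(2/\delta)$. It needs no smoothness of the densities, and it is optimal as soon as $m$ is of order $\sqrt d$. However, the estimator is different, and we measure the $m+2$ derivatives of $f_*$ in $L^\infty$, as \citet{hr} do, rather than in $L^2$.
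\end{remark}

\begin{remark}
In the hard instances, the support is a known cube and the maps tend to the identity in $W^{m+1,\infty}$. The slower rates are thus caused by the density alone. In case a), they persist even if $\mu$ is known.
\end{remark}

\begin{remark}
Outside the window $4\le d\le2m(m+1)$, our upper and lower exponents meet only as $L\to\infty$. We do not determine the exponent for a fixed $L$ there, and we do not claim that Theorem~\ref{thm:upper} is sharp there for finite $q$. The estimator requires $m$ and $L$. Its constants are very large, and not explicit, since Lemma~\ref{lem:stab} is proved by compactness.
\end{remark}

\section{Algorithms}

We count exact arithmetic operations, and give unit cost to the evaluation of a derivative of $\phi^0$. Only finitely many derivatives are used, so $\phi^0$ can be a piecewise polynomial of high order.

\begin{proposition}
An estimator satisfying Theorem~\ref{thm:upper} can be computed in $Cn^2$ operations. Its gradient can then be evaluated at any point in $C$ operations.
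\end{proposition}

\begin{proof}
The Hungarian algorithm solves the assignment problem in $O(n)$ operations, and evaluating $\tilde f$ where it is needed costs $O(n^{4/3})$. There is a constant number of systems \eqref{eq:rec}. Each point meets boundedly many basis functions, so each system is assembled in $O(n)$ operations once the values of $S$ are known. It is consistent and positive semidefinite, with $O(\tau^{-d})=O(n)$ unknowns and $O(1)$ nonzero entries per row. Conjugate gradients solve it exactly in $O(n^2)$ operations.

The derivatives of $S$ at $\nabla f(x)$ are explicit in terms of those of $f$ at $x$. To compute $S(y)$ at a target point, we first find the node $z$ at scale $\tau$ that minimizes $|\nabla f(z)-y|$, in $O(n)$ operations. By strong convexity, $z\in B(S(y),C\tau)$, and this ball lies in $X^{\tau_0}$. Gradient descent on $f(z)-y\cdot z$ with step $1/(2L)$ stays in the ball, and reaches precision $n^{-\alpha}$ in $O(\log n)$ steps. Using this approximation in $\cE_0$ adds at most $C\tau_i^\alpha$ to the Taylor remainder in the proof of \eqref{eq:bias}. The bounds on the integrands in the proof of \eqref{eq:noise} are unchanged. The last claim holds because $\hat f_n\in V_{h_n}$.
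\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Avellaneda and Lin(1987)]{al} M.~Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.}, 40, 1987.

\bibitem[Balakrishnan and Manole(2026)]{bm} S.~Balakrishnan and T.~Manole. Stability bounds for smooth optimal transport maps and their statistical implications. \emph{Electron. J. Stat.}, 20, 2026.

\bibitem[Caffarelli and Peral(1998)]{cp} L.~Caffarelli and I.~Peral. On $W^{1,p}$ estimates for elliptic equations in divergence form. \emph{Comm. Pure Appl. Math.}, 51, 1998.

\bibitem[Diening et~al.(2021)]{dss} L.~Diening, T.~Scharle, and E.~S\"uli. Uniform H\"older-norm bounds for finite element approximations of second-order elliptic equations. \emph{IMA J. Numer. Anal.}, 41, 2021.

\bibitem[Ding et~al.(2024)]{ding} Y.~Ding, R.~Li, and L.~Xue. Statistical convergence rates of optimal transport map estimation between general distributions. arXiv:2412.08064, 2024.

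\bibitem[Divol et~al.(2025)]{divol} V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. \emph{Ann. Statist.}, 53, 2025.

\bibitem[Gilbarg and Trudinger(2001)]{gt} D.~Gilbarg and N.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Gonz\'alez-Sanz et~al.(2026)]{gms} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.

\bibitem[H\"utter and Rigollet(2021)]{hr} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Kato and Wang(2026)]{kw} K.~Kato and B.~Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993, 2026.

\bibitem[Koltchinskii and Li(2023)]{kl} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

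\bibitem[Lepski et~al.(1999)]{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[Manole et~al.(2023)]{clt} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407, 2023.

\bibitem[Manole et~al.(2024)]{plugin} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Melenk and Babu\v{s}ka(1996)]{mb} J.~M. Melenk and I.~Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.}, 139, 1996.

\bibitem[Meyers(1963)]{meyers} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17, 1963.

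\bibitem[Muckenhoupt(1972)]{muck} B.~Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. \emph{Trans. Amer. Math. Soc.}, 165, 1972.

\bibitem[Murat(1978)]{murat} F.~Murat. Compacit\'e par compensation. \emph{Ann. Scuola Norm. Sup. Pisa}, 5, 1978.

\bibitem[Muzellec et~al.(2021)]{muz} B.~Muzellec, A.~Vacher, F.~Bach, F.-X. Vialard, and A.~Rudi. Near-optimal estimation of smooth transport maps with kernel sums-of-squares. arXiv:2112.01907, 2021.

\bibitem[Nitsche and Schatz(1974)]{ns} J.~Nitsche and A.~Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.}, 28, 1974.

\bibitem[Piccinini and Spagnolo(1972)]{ps} L.~Piccinini and S.~Spagnolo. On the H\"older continuity of solutions of second order elliptic equations in two variables. \emph{Ann. Scuola Norm. Sup. Pisa}, 26, 1972.

\bibitem[Robins et~al.(2008)]{robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.

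\bibitem[Tsybakov(2009)]{tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vacher et~al.(2021)]{vacher} A.~Vacher, B.~Muzellec, A.~Rudi, F.~Bach, and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. \emph{Conference on Learning Theory}, 2021.

\end{thebibliography}

\appendix

\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:local}}

If $v=\sum\chi_zp_z$, then $v=p_z$ on $Q_z$, so $\Pi v=v$. The Leibniz rule and the equivalence of norms on polynomials give $r^j|D^jv(x)|\le Cr^{-d}\int_{X\cap B(x,Mr)}|v|$. Applying this to $v$ minus a constant, with the $L^1$ Poincar\'e inequality on the convex set $X\cap B(x,Mr)$, completes (i).

The normalized Gram matrices of the rescaled monomials on the fitting grids are invertible for $N\ge m+2$, and converge to an invertible matrix as $N\to\infty$. Each coefficient of $P_zv$ is therefore a combination of $N^d$ values of $v$, with weights $O(N^{-d})$. Now write $\Pi v-c=\sum\chi_z(P_zv-c)$. Taking for $c$ a value of $v$ near $x$, or $P_{z_0}v(z_0)$ for a node $z_0$ near $x$, gives (ii). The same identity, with $c$ replaced by the Taylor polynomial of $v$ at $x$, gives (iii).

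Each $\ell$ vanishes on constants and has weights $O(r^{-1}N^{-d})$, which gives the first part of (iv). For $v\in V_\tau$, we bound each value of $v-c$ by (i) at scale $\tau$. The fitting points are $c\tau$-separated and $N\tau\ge r$, so $|\ell(v)|\le Cr^{-1-d}\int_{X\cap B(z,Cr)}|v-c|$. The Poincar\'e inequality concludes. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

We follow the compactness method of \citet{al}, using a div--curl argument \citep{murat} and superapproximation \citep{ns}.

\paragraph{The continuous estimate.} Let $\Omega\subset B_1$ be open and convex, with $0\in\bar\Omega$, and suppose that it contains a ball of radius $1/(2L^2)$. Let $\tilde A$ be bounded, measurable and uniformly elliptic, not necessarily symmetric. Suppose that $\int_\Omega\tilde A\nabla v\cdot\nabla\phi=0$ for all $\phi\in C_c^\infty(B_1)$, and that $\int_\Omega|\nabla v|^2\le1$. A radial bi-Lipschitz map sends $\Omega$ to a ball, and reflection across the sphere turns the boundary condition into an interior equation. The De Giorgi--Nash theorem \citep[Theorem 8.24]{gt} then gives a H\"older bound for $v$ on $\Omega\cap B_{1/2}$, with an exponent that we call $2\gamma_0\in(0,1)$. By Caccioppoli's inequality,
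\begin{equation}\label{eq:dg}
\int_{\Omega\cap B_{2\vartheta}}|\nabla v|^2\le C\vartheta^{d-2+4\gamma_0}\qquad(\vartheta\le1/8).
\end{equation}
Here $\gamma_0$ and $C$ depend only on $d$, $L$ and the ellipticity bounds.

\paragraph{Decay over one scale.} Let $z\in X$ and $R\le2L$. Suppose that $v\in V_\tau$ satisfies $\bar a(v,w)=0$ for all $w\in V_\tau$ vanishing outside $B(z,R)$. Write $E(r)=\int_{X\cap B(z,r)}|\nabla v|^2$. We claim that there are $\vartheta,\epsilon_0>0$ such that
\[
E(\vartheta R)\le\vartheta^{d-2+2\gamma_0}E(R)\qquad\text{whenever }\epsilon\le\epsilon_0\text{ and }\tau\le\epsilon_0R.
\]
Fix $\vartheta$, and suppose that this fails along a sequence with $\epsilon\to0$ and $\tau/R\to0$. Rescale $B(z,R)$ to $B_1$. We obtain convex sets $\Omega_j\subset B_1$, mesh sizes $\tau_j\to0$ and functions $v_j$, which we normalize to have mean zero and unit energy on $\Omega_j$. The $\Omega_j$ are uniformly bi-Lipschitz to a ball, so the $v_j|_{\Omega_j}$ have extensions bounded in $H^1(B_1)$. Along a subsequence, $\Omega_j$ converges to a set $\Omega$ as above, and the extensions converge to some $v$, weakly in $H^1$ and strongly in $L^2$. We may also assume that the fluxes $s_j=1_{\Omega_j}\rho_jA_j\nabla v_j$ converge weakly in $L^2$ to a field $s$, which vanishes outside $\Omega$.

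Let $\phi\in C_c^\infty(B_1)$ and $g\in\{1,v_j\}$. At a point $x\in\Omega_j$, write
\[
\phi g=(\phi-\phi(x))(g-g(x))+g(x)\phi+\phi(x)(g-g(x)).
\]
The projection $\Pi=\Pi_{\tau_j}$ fixes the last term. Applying Lemma~\ref{lem:local} to the other two, we get
\[
|\nabla(\phi g-\Pi(\phi g))(x)|\le C_\phi\tau_j\big([\nabla g]_{\tau_j}(x)+|g(x)|\big).
\]
Moreover, $\Pi(\phi g)$ is supported within $C\tau_j$ of the support of $\phi$. Testing with it and using \eqref{eq:close}, we obtain $\int s_j\cdot\nabla(\phi g)\to0$. The choice $g=1$ shows that $\dv s=0$ in $B_1$. The choice $g=v_j$ then gives
\begin{equation}\label{eq:divcurl}
\int\phi\,s_j\cdot\nabla v_j\longrightarrow-\int v\,s\cdot\nabla\phi=\int\phi\,s\cdot\nabla v.
\end{equation}
We have $s_j\cdot\nabla v_j\ge c(|s_j|^2+|\nabla v_j|^2)$ on $\Omega_j$, with $c=c(L)$. By \eqref{eq:divcurl} and weak lower semicontinuity, the same inequality holds for $(s,\nabla v)$ almost everywhere on $\Omega$. Consequently $s=\tilde A\nabla v$, where
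\[
\tilde A=\frac{(s\cdot\nabla v)I+s\nabla v^\top-\nabla v\,s^\top}{|\nabla v|^2},
\]
and $\tilde A=I$ where $\nabla v=0$. This field is bounded and uniformly elliptic, with constants depending only on $L$. So \eqref{eq:dg} applies, and this fixes $\gamma_0=\gamma_0(d,L)$. On the other hand, \eqref{eq:divcurl} and the failure of the claim give $\int_{\Omega\cap B_{2\vartheta}}|\nabla v|^2\ge c\vartheta^{d-2+2\gamma_0}$. This is a contradiction for small $\vartheta$.

\paragraph{The weighted bound.} We iterate the claim down to radii of order $\tau$, and use Lemma~\ref{lem:local}(i) for smaller radii. This gives
\begin{equation}\label{eq:decay}
E(r)^{1/2}\le C(r/R)^{d/2-1+\gamma_0}\|\nabla v\|_2\qquad(0<r\le R).
\end{equation}
For small $\epsilon_0$, we have $\bar a(v,v)\ge c\|\nabla v\|_2^2$ on $V_\tau$. Define $\mathsf PF=\nabla v_F$, where $\bar a(v_F,w)=\int_XF\cdot\nabla w$ for all $w\in V_\tau$. The operator $\mathsf P$ is bounded and self-adjoint on $L^2(X;\R^d)$. Let $X_0=X\cap B(z,r)$ and $X_i=X\cap\{2^{i-1}r\le|x-z|<2^ir\}$. By \eqref{eq:decay} and self-adjointness,
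\[
\|1_{X_i}\mathsf P1_{X_j}\|\le C2^{-|i-j|(d/2-1+\gamma_0)}.
\]
Choose $\theta\in[3/5,1)$ with $\theta>1-\gamma_0$. As $\omega_{z,r}\asymp(2^ir)^{d/2-\theta}$ on $X_i$, Schur's test shows that $\mathsf P$ is bounded on $L^2(\omega^{\pm2})$. The lemma follows from the identity $\int\nabla v\cdot F=\bar a(v,v_F)$, by taking the supremum over $\|\omega^{\mp1}F\|_2\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:events}}

\paragraph{(a)} If $z$ is kept, then $Q_z$ lies in the convex hull of $2^d$ sample points, hence in $X$. A box contained in $X$ is empty with probability at most $\exp(-cnr^d)$. There are $O(n)$ such boxes, and $nr^d/\bar p\to\infty$ by \eqref{eq:scales}.

\paragraph{(b)} Let $n_1=\lceil n^{1/3}\rceil$ and $r=n^{-c_0}$. Write the target points as $y_j=\nabla f_*(x_j')$ with $x_j'\sim\mu$. Comparing masses on a grid of step $n_1^{-1/(d+2)}$ shows that the empirical measures of $(x_i)$ and of $(x_j')$ are at expected $W_1$ distance at most $Cr^{d+2}$ from $\mu$. By McDiarmid's inequality and $\bar p\le n^{1/6}$, the same bound holds with probability $1-2e^{-\bar p}$.

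The optimal assignment $\pi$ minimizes the sum over $i$ of the Bregman divergences of $f_*$ between $x_i$ and $x'_{\pi(i)}$. This divergence lies between $|x-x'|^2/(2L)$ and $L^2|x-x'|$. Therefore
\[
\frac1{n_1}\sum_i|x_i-x'_{\pi(i)}|^2\le Cr^{d+2}.
\]
Each ball $B(x,r)$ with $x\in X$ contains a fraction at least $cr^d-Cr^{d+1}$ of the $x_i$. It thus contains some $x_i$ with $|x_i-x'_{\pi(i)}|\le Cr$. At this point, the subgradient $y_{\pi(i)}$ of $\tilde f$ is within $Cr$ of $\nabla f_*(x_i)$. Hence $\tilde f-f_*$ decreases by at most $Cr^2$ from $x_i$ to any point of $X$ within distance $3r$. Any two points of $X$ can be joined, up to distance $r$, by a chain of $O(1/r)$ such steps. Since $\tilde f$ and $f_*$ are $L$-Lipschitz, $\osc_X(\tilde f-f_*)\le Cr$.

\paragraph{(c)} Let $r=\tau_i$, and tile $\R^d$ by cubes $Q$ of side $r$. On $Q\cap X$, the gradient of any $v\in V_r$ is a combination of boundedly many fixed fields $e_k$ with $|e_k|\le C$, namely $r\nabla(\chi_zp)$ for the rescaled monomials $p$. As in Lemma~\ref{lem:local}(i), after subtracting a constant from $v$, the coefficients are at most $C\inf_Q[\nabla v]_r$. The functions $1_Qe_k^\top(\nabla^2f)^{-1}e_l$ are bounded, and have variance at most $Cr^d$ under $\mu$. By Bernstein's inequality and a union bound, with probability $1-e^{-\bar p}$ all their empirical means deviate by at most $Cr^d\sqrt{\bar p/(nr^d)}\le Cr^dh^\varepsilon$. Summing over the cubes gives \eqref{eq:close}. \qed

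\subsection{Proof of Proposition~\ref{prop:ma}}

We drop the index $t$ and work on the torus, where all the data are smooth. On $X$, set
\[
R(x)=h+|x|,\qquad r(x)=\min\{R(x),\ \tau+\operatorname{dist}(x,\cA')\},
\]
and extend both by reflection. These functions are $1$-Lipschitz, and $R\ge c$ wherever $r\ne R$. Since $h^{\alpha+1}=\tau^\alpha$ and $\alpha\ge2$,
\begin{equation}\label{eq:Rr}
R^{-2}r^{-1}+R^{-1}r^{-\alpha}\le C\tau^{-\alpha}.
\end{equation}
Write $g\prec\Lambda$ if $|D^jg|\le C_j\Lambda r^{-j}$ for all $j\ge0$, with constants independent of $n$ and $t$. Then $\rho\prec1$, $\sigma\prec1$ and $F\prec1$.

\paragraph{The linear problem.} Let $\Lambda$ be a number and let $F'\prec\Lambda$. We claim that the mean-zero solution of $\dv(\rho\nabla v)=\dv F'$ satisfies
\begin{equation}\label{eq:linear}
\|v\|_\infty\le C\Lambda,\qquad\nabla v\prec\Lambda\tau^{-\beta}/R.
\end{equation}
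The first bound is \eqref{eq:moser}. For the second, we use the interior $W^{1,p}$ estimate for nearly constant coefficients \citep{meyers,cp}. It states that, for $p<\infty$, if the relative oscillation of $\rho$ on a ball is small enough in terms of $(p,d)$, then the $L^p$ average of $\nabla v$ on the half ball is at most $C$ times the sum of its $L^2$ average on the ball and $\|F'\|_\infty$.

Take $p=d/\beta$. The oscillation condition holds on $B(x,4c_2R(x))$ if $c_2$ and $\eta$ are small. Together with Caccioppoli's inequality, the estimate bounds the $L^p$ average of $\nabla v$ on $B(x,c_2R(x))$ by $C\Lambda/R(x)$. Since $r\ge\tau$, the average on $B(x,c_2r(x))$ is at most $C\Lambda\tau^{-\beta}/R(x)$. After rescaling this last ball to unit size, $\rho$ and $F'/\Lambda$ have bounded derivatives of all orders. Interior regularity then gives \eqref{eq:linear}.

\paragraph{The nonlinear problem.} Cofactor matrices of Jacobians are divergence free. Differentiating $\sigma(x+s\nabla u)\det(I+s\nabla^2u)$ in $s$, we therefore find
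\begin{equation}\label{eq:residual}
\sigma(x+\nabla u)\det(I+\nabla^2u)-\rho=\dv\big(\rho\nabla u+\cN(u)-\epsilon F\big),
\end{equation}
where
\[
\cN(u)=\Big(\int_0^1\sigma(x+s\nabla u)\operatorname{cof}(I+s\nabla^2u)\,ds-\rho I\Big)\nabla u.
\]
Let $\Lambda_1=\epsilon\tau^{-\beta}=\tau^{\alpha+2\beta}$. Suppose that $\nabla u,\nabla u'\prec\Lambda_1/R$ and $\nabla(u-u')\prec\Lambda/R$. By \eqref{eq:Rr}, $\Lambda_1/(Rr)\to0$ uniformly, so the displacements are small compared with $r$. By the chain rule, the matrix in the definition of $\cN(u)$ is $\prec\Lambda_1/(Rr)$, and the difference of the matrices for $u$ and $u'$ is $\prec\Lambda/(Rr)$. Hence
\begin{equation}\label{eq:contract}
\cN(u)-\cN(u')\prec\Lambda\Lambda_1/(R^2r)\le C\Lambda\tau^{2\beta}.
\end{equation}

Set $u^0=0$, and let $u^{l+1}$ be the mean-zero solution of $\dv(\rho\nabla u^{l+1})=\dv(\epsilon F-\cN(u^l))$. Then $u^1=\epsilon v_t$. By \eqref{eq:linear}, \eqref{eq:contract} and induction, we have for each fixed $l$
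\[
\nabla(u^{l+1}-u^l)\prec\Lambda_1\tau^{l\beta}/R,\qquad\|u^{l+1}-u^l\|_\infty\le C\epsilon\tau^{l\beta}.
\]
The residual \eqref{eq:residual} of $u^{l+1}$ equals $\dv(\cN(u^{l+1})-\cN(u^l))=O(\tau^{l\beta})$, which is $o(n^{-2})$ for a large fixed $l$. We take $u_t=u^{l+1}$, so that $\|u_t-\epsilon v_t\|_\infty\le C\epsilon\tau^\beta$.

By \eqref{eq:Rr}, the derivatives of $u_t$ up to order $m+2$ are $O(\tau^{2\beta})$. The map $\mathrm{id}+\nabla u_t$ is thus a diffeomorphism of $\R^d$. By symmetry it preserves the hyperplanes containing the faces of $X$, hence $X$ itself. After a change of variables, the total variation distance between $(\mathrm{id}+\nabla u_t)_\#\rho$ and $\sigma$ is half the $L^1$ norm of the residual. \qed

\end{document}
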